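# Memory and redundancy in raster scan compression of tiled images

Claude

*Autonomous unpublished manuscript*

Index Terms: *Image Compression, Universal Source Coding, Rectangular Tilings, Finite-State Encoders, Memory Lower Bounds, Specialist Model*

## Abstract

We study how much memory is needed to compress an $n\times n$ image, read in raster scan order, nearly as well as its best $k$-rectangular tiling. We assume that $k\ge 4$ and that the tiles take their models from a fixed finite class of two or more strictly positive memoryless distributions. Redundancy is measured on the worst image. The encoder has $S$ bits of memory, where $S$ is at least a constant multiple of $\log n$.

For deterministic one-pass encoders, we show that the optimal redundancy is $\Theta(kn\log\frac{n}{S+k})$ whenever $S+k\le n/\log n$. The lower bound persists until $S+k$ reaches a small constant fraction of $n$, and it holds for $d$ passes with $dS$ in place of $S$.

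We then let a one-pass encoder share random bits, independent of the image, with the decoder, and take $S+k$ below a small constant fraction of $n$. If $S$ is at most a small multiple of $k\log\frac nk$, the optimal redundancy is still $\Theta(kn\log\frac nk)$. If $S$ is at least a large multiple of $k\log^6 n$, it falls to $kn/S$, up to a factor of $O(\log^8 n)$.

## 1 Introduction

Suppose that the quantized coefficients of an $n\times n$ image arrive one row after another, and that different regions of the image call for different probability models. Lee [11] proposed to judge an encoder in this situation against the *$k$-rectangular tilings*. A member of this class cuts the image into $k$ rectangles and gives each rectangle one of $N$ models. For fixed $N$, Lee's algorithm comes within $O(k\log n)$ bits of the best tiling on every image.

The recursions in [11] carry about $n$ numbers from one row to the next, for each model and each permitted rectangle width. The corresponding problem for sequences needs no such storage, since $N$ weights suffice to track the best segmentation [10]. Storage proportional to the image width is a recognized cost in practical coders [2]. In this paper we ask how far it can be reduced. The question is not settled by counting, because the best tiling can be written down in $O(k\log n)$ bits.

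The table gives our answer for one-pass encoders with $S$ bits of memory. The class of models is fixed, with at least two members, all strictly positive and memoryless. The constants $K$ (large) and $\delta$ (small) depend only on this class, and we assume $k\ge4$ and $S\ge K\log n$.

| Encoder | Range | Optimal redundancy |
|---|---|---|
| deterministic | $S+k\le n/\log n$ | $\Theta(kn\log\frac{n}{S+k})$ |
| deterministic | $S+k\le\delta n$ | $\Omega(kn)$ |
| deterministic | $S\ge Kn\log^2 n$ | $O(k\log^3 n)$ |
| randomized | $k\le\delta n$, $S\le\delta k\log\frac nk$ | $\Theta(kn\log\frac nk)$ |
| randomized | $Kk\log^6 n\le S\le\delta n/2$ | $\Omega(kn/S)$ and $O((kn/S)\log^8 n)$ |

Coding each row separately already gives redundancy $O(kn\log\frac nk)$. A deterministic encoder with $n^{0.99}$ bits of memory can therefore improve on this by only a constant factor. Our deterministic lower bound also covers several passes over the image, so it applies to forward adaptation and to progressive transmission. A randomized encoder behaves differently. As its memory passes the size of a description of the tiling, its redundancy drops from about $kn$ to about $n$, and it then decreases in inverse proportion to the memory.

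The closest work on the tiling class is that of Chatterjee and Goswami [1]. They use specialists on dyadic rectangles to predict piecewise regular signals under squared loss in near-linear time. The third line of the table is a finite precision version of the methods of [1, 11], included for comparison. Memory has been traded against redundancy for sequences, starting from the finite-state encoders of Ziv and Lempel [20]; see Gagie [7] for bounds in streaming models. We know of no earlier lower bound on memory for tilings, and no earlier code for them that beats row-by-row coding by an unbounded factor with $n^{1-\Omega(1)}$ bits.

There is also a literature on prediction with expert advice in small memory. Shamir [15] showed that finding one biased coordinate among $n$ takes $\Omega(n/S)$ samples. For $m$ experts, $T$ rounds and bounded linear losses, the optimal regret is $\sqrt{mT/S}$ up to logarithmic factors [16, 14, 13]. Woodruff, Zhang and Zhou [19] give lower bounds for deterministic predictors.

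These results do not answer our question. Their upper bounds are polynomial in the number of experts, and the number of tilings grows exponentially with $k$. Their deterministic lower bounds allow the adversary to choose the advice of each expert. Here the adversary controls only the image, and the encoder may win bits back on any part of it that has been made atypical. We do use Shamir's argument in one lower bound. We also borrow from [14, 13] the device of asking what would have happened to an expert had it been sampled.

The main contributions are the deterministic trade-off, which is tight up to constant factors, and the randomized code, which competes with all tilings at once. Section 2 gives the definitions. Section 3 treats deterministic encoders and Section 4 treats randomized encoders.

## 2 Preliminaries

Logarithms are to base two. We take $n$ to be a sufficiently large power of two and write $\ell=\log n$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$.

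### 2.1 Tilings

Let $C$ be a fixed class of $N\ge2$ distinct, strictly positive distributions on an alphabet of size $b$. All constants, including those in asymptotic notation, may depend on $C$. Throughout, $\delta>0$ is a sufficiently small constant and $K$ is a sufficiently large one.

A *$k$-rectangular tiling* $f$ partitions the image into at most $k$ rectangles, called tiles, and assigns a member of $C$ to each. It defines a product distribution $P_f$ on images. Let
$$L_k(x)=\min_f\log\frac1{P_f(x)}.$$
We always assume $k\ge4$.

A *block* is a product of two dyadic intervals. There are fewer than $4n^2$ blocks. Any interval is the disjoint union of its maximal dyadic subintervals. There are at most $2\ell$ of these, and at most two of each length. Taking products gives the *standard partition* of a rectangle into at most $4\ell^2$ blocks.

### 2.2 Encoders and Redundancy

A *deterministic encoder with $S$ bits of memory* has at most $2^S$ states and a fixed initial state. It reads the coefficients in raster scan order. At each coefficient it moves to a new state and emits a binary string, possibly empty. Both are arbitrary functions of the position, the old state and the coefficient. The complete outputs must form a prefix code for the images. We write $L(x)$ for the length of the codeword of $x$.

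Neither computation nor the decoder is restricted, and the encoder need not use probability assignments. A *$d$-pass* encoder scans the image $d$ times, with rules that may depend on the pass. Encoders make one pass unless we say otherwise.

A *randomized encoder* is a probability distribution over deterministic encoders. The decoder knows which one was drawn, and the image does not depend on the draw.

The *redundancy* of an encoder is $\max_x\,(\mathbf E L(x)-L_k(x))$. Let $R_{\rm det}(n,k,S)$ and $R_{\rm ran}(n,k,S)$ be its least values over deterministic and randomized one-pass encoders respectively.

### 2.3 Traces

Fix distinct $c_0,c_1\in C$, and let $\Gamma=\max_a|\log(c_1(a)/c_0(a))|$. Let $P_0$ be the distribution, on rows or on images, under which all coefficients are independent with law $c_0$.

Consider a deterministic encoder with $S\ge\ell$. Add to its state a count of the bits emitted, stopped at $n^3$, and a count of each symbol read in the first pass. The enlarged state has $S'=O(S)$ bits. The *trace* of an image is the list of enlarged states at the ends of all rows, in all passes. The quantity
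$$Z(x)=\min\{L(x),n^3\}-\log\frac1{P_0(x)}$$
is a function of the trace. Kraft's inequality gives
$$\mathbf E_{P_0}2^{-Z}\le 1+b^{n^2}2^{-n^3}\le2. \tag{1}$$
For every tiling $f$ and every image $x$,
$$L(x)-L_k(x)\ge Z(x)+\log\frac{P_f(x)}{P_0(x)}. \tag{2}$$

We will also use a standard inequality. If $Y_1,\dots,Y_r$ are independent under $P$ and $P(A)>0$, then
$$\sum_i D(P_{Y_i|A}\,\|\,P_{Y_i})\le D(P(\cdot|A)\,\|\,P)=\log\frac1{P(A)}. \tag{3}$$

### 2.4 Probability Assignment in Finite Precision

A *predictor* $q$ supplies a distribution $q_p$ for the coefficient $x_p$ at each position $p$, using only earlier coefficients. Its ideal code length is $\Lambda(q)=\sum_p\log(1/q_p(x_p))$.

All our predictions are convex combinations of members of $C$, so they are bounded away from zero. An arithmetic coder with $O(\ell)$-bit registers [18] then produces a prefix code of length at most $\Lambda(q)+O(1)$, using $O(\ell)$ further bits of memory.

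Let $\lfloor z\rfloor_*$ denote $z>0$ rounded down to $2\ell+2$ significant bits. Then $\lfloor z\rfloor_*\ge(1-\frac1{2n^2})z$, so $n^2$ successive roundings lose a factor of at most two. Every weight that we store lies in the range $2^{\pm O(n^2)}$, and hence occupies $O(\ell)$ bits.

## 3 Deterministic Encoders

### 3.1 Hiding Strips

We start from an image that is typical for $P_0$ and replace each row by another row with the same effect on the enlarged state. The value of $Z$ does not change. We choose the new rows so that they favour $c_1$ on a common set of vertical strips. The following lemma shows that a set of rows can obstruct only a few strips.

**Lemma 1** *Let $E_1,\dots,E_r$ be independent events of probability $\rho$ under $P$, and let $P(A)>0$. At most $\frac8\rho\log\frac1{P(A)}$ indices $i$ satisfy $P(A|E_i)<P(A)/2$.*

**Proof.** For such an index, $P(E_i|A)<\rho/2$. For $v\le\rho$, the relative entropy of Bernoulli$(v)$ with respect to Bernoulli$(\rho)$ is at least $(\rho-v)^2/(2\rho)$. Apply (3) to the indicators of the events $E_i$. Each such index contributes at least $\rho/8$ to the left side. $\Box$

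**Theorem 2** *Let $S\ge\log n$ and $dS+k\le\delta n$. Every deterministic $d$-pass encoder with $S$ bits of memory has redundancy*
$$\Omega\left(kn\log\frac n{dS+k}\right).$$

**Proof.** We first choose a trace. By (1), $P_0(Z<-3)\le1/4$. There are at most $2^{dS'n}$ traces, so those of probability below $2^{-dS'n-1}$ have total probability at most $1/2$. Hence some trace has $Z\ge-3$ and probability at least $2^{-dS'n-1}$. Fix it.

An image has this trace if and only if each row, in each pass, carries the prescribed starting state to the prescribed ending state. These images therefore form a product $A_1\times\dots\times A_n$ of sets of rows. With $\sigma_y=\log(1/P_0(A_y))$, we have
$$\sum_{y=1}^n\sigma_y\le 2dS'n. \tag{4}$$

Next we choose the strips. Take a symbol $a$ with $\gamma=\log(c_1(a)/c_0(a))>0$, and set
$$u=\frac n{dS+k},\qquad w=\left\lfloor\frac{\log u}{2\log(1/c_0(a))}\right\rfloor,\qquad r=\left\lfloor\frac nw\right\rfloor,\qquad\kappa=\left\lfloor\frac{k-1}2\right\rfloor.$$
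Then $\kappa\ge k/4$. Since $u\ge1/\delta$ is large, we also have $w\ge1$, $w=\Theta(\log u)$ and $r\ge n/(2w)\ge2\kappa$.

Mark $r$ disjoint vertical strips of width $w$. Let $E_i$ be the event that a row equals $a$ throughout strip $i$. Under $P_0$ these events are independent, each of probability $\rho=c_0(a)^w\ge u^{-1/2}$. Draw strips $\theta_1,\dots,\theta_\kappa$ uniformly without replacement.

For each row $y$ separately, examine the drawn strips in order and build a set $J$ of *accepted* strips, initially empty. Write $P^J=P_0(\cdot\,|\bigcap_{i\in J}E_i)$. Accept $\theta_j$ if
$$P^J(A_y|E_{\theta_j})\ge\tfrac12P^J(A_y),$$
and reject it otherwise. At all times $P^J(A_y)\ge2^{-\sigma_y-\kappa}$.

Under $P^J$, the events $E_i$ with $i\notin J$ are still independent with probability $\rho$. Given the earlier draws, $\theta_j$ is uniform on at least $r/2$ of these indices. By Lemma 1, it is rejected with probability at most $16(\sigma_y+\kappa)/(\rho r)$. By (4), the expected number of rejections over all rows is at most $\epsilon\kappa n$, where
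$$\epsilon=\frac{32(dS'+k)}{\rho r}=O\left(\frac{\log u}{\sqrt u}\right).$$
For small $\delta$ we have $\epsilon\le\gamma/(4\Gamma)$. Fix strips $\theta_1,\dots,\theta_\kappa$ with at most $\epsilon\kappa n$ rejections.

Finally we choose the image. For each $y$, the final value of $P^J(A_y)$ is positive. So some row in $A_y$ equals $a$ on all the strips accepted for $y$. These rows form an image $x$ with the fixed trace, and hence $Z(x)\ge-3$.

Let $f$ use $c_1$ on the $\kappa$ chosen strips and $c_0$ elsewhere. It has at most $2\kappa+1\le k$ tiles. An accepted pair of a row and a strip contributes $w\gamma$ to $\log(P_f(x)/P_0(x))$, and a rejected pair contributes at least $-w\Gamma$. Since $\gamma\le\Gamma$, inequality (2) gives
$$L(x)-L_k(x)\ge\kappa nw(\gamma-2\epsilon\Gamma)-3\ge\tfrac12\gamma\kappa nw-3.\qquad\Box$$

The product structure in this proof is the classical property of crossing sequences [9].

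### 3.2 A Matching Code

The matching code remembers the positions of the vertical edges to within $W$ columns, and locates them exactly afresh in every row.

Let $W$ be a power of two with $2\le W\le n$. Cut every row into *cells* of $W$ coefficients. We define a predictor $c_*$ by running the fixed share method [10] separately in each cell:

1. At the start of the cell, set $\alpha_c=1$ for each $c\in C$.
2. Predict with $\sum_c\alpha_cc\,/\sum_c\alpha_c$.
3. On seeing the symbol $a$, update all weights simultaneously by
$$\alpha_c\leftarrow\left\lfloor\left(1-\frac1W\right)\alpha_c\,c(a)+\frac1{NW}\sum_{c'}\alpha_{c'}c'(a)\right\rfloor_*.$$

Each step multiplies the total weight by at most the probability given to the symbol. So the probability given to a cell is at least $1/N$ times the final total weight.

Consider an assignment of models to the positions of the cell, with $j$ changes of model. Following it through the updates shows that the final total weight is at least $\frac12(1-1/W)^W(NW)^{-j}$ times the probability that the assignment gives to the cell. Since $(1-1/W)^W\ge1/4$, the predictor $c_*$ loses at most
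$$\log(8N)+j\log(NW) \tag{5}$$
bits to this assignment.

**Theorem 3** *Let $S\ge K\log n$.*

*(a) If $k\le n/2$, then $R_{\rm det}(n,k,S)=O(kn\log\frac nk)$.*

*(b) If $S+k\le n/\log n$, then $R_{\rm det}(n,k,S)=\Theta(kn\log\frac n{S+k})$.*

*(c) If $S\ge Kn\log^2n$, then $R_{\rm det}(n,k,S)=O(k\log^3n)$.*

**Proof.** For (a), use $c_*$ with $n/k\le W<2n/k$. Each row has at most $k$ cells and fewer than $k$ changes of model. Sum (5) over all cells.

For the other parts we use the specialist algorithm SBayes [6], as Lee does. There is one specialist for each block of width at least $W$ and each $c\in C\cup\{c_*\}$. All weights start at one. At position $p$, let $q_p$ be the weighted average of the predictions of the specialists whose blocks contain $p$. Update those specialists by $\omega\leftarrow\lfloor\omega\,c(x_p)/q_p(x_p)\rfloor_*$.

The total weight never increases, so no weight exceeds $4n^2(N+1)$. The final weight of a specialist is at least half the product of the ratios $c(x_p)/q_p(x_p)$ over its block. Hence $q$ loses $O(\ell)$ bits to each specialist on its block. Only the blocks meeting the current row need stored weights, so the memory is $O(n\ell^2/W)$.

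Given a tiling, call a cell *split* if it is not contained in one tile. The cells contained in a given tile form a rectangle, possibly empty. Every split cell is crossed by the left edge of some tile, and the cells crossed by one such edge are vertically consecutive. The split cells therefore form at most $k$ maximal vertical runs.

This divides the image into at most $2k$ rectangles, whose standard partitions use only blocks of width at least $W$. Compare $q$ with the model of the tile on unsplit cells, and with $c_*$ on split cells. There are fewer than $kn$ split cells and fewer than $kn$ changes of model in them. By (5), the redundancy is
$$O(k\ell^3+kn\log W). \tag{6}$$

With $W=1$ no cell is split and $c_*$ can be omitted. This proves (c).

The lower bound in (b) is Theorem 2. If $S\le\max\{k,\sqrt n\}$, then $\log\frac nk=O(\log\frac n{S+k})$ and the upper bound follows from (a). Otherwise take $W=\Theta(n\ell^2/S)$, large enough for the weights to fit in memory. Since $n/S\ge\ell$ and $S>k$, we have $\log W=O(\log\frac n{S+k})$, and (6) gives the result. $\Box$

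## 4 Randomized Encoders

The image in Theorem 2 was built from the transition rules of the encoder. That construction is unavailable when the rules are random, and the answer changes.

### 4.1 Two Lower Bounds

The first bound reflects the time needed to find a narrow tile. The second reflects the space needed to remember the tiles. For the first we use a form of Shamir's hide-and-seek inequality [15], which we prove for completeness.

**Lemma 4** *Let $g$ be a function on rows with at most $2^{S'}$ values. Let $G_0$ be its law under $P_0$, and let $G_i$ be its law when coefficient $i$ is drawn from $c_1$ instead. Then $\sum_{i=1}^nD(G_0\|G_i)=O(S')$.*

**Proof.** Let $\nu_{v,i}$ be the law of coefficient $i$ under $P_0$ given $g=v$. Then $G_i(v)/G_0(v)=1+\xi_i(v)\ge2^{-\Gamma}$, where
$$\xi_i(v)=\sum_a(\nu_{v,i}(a)-c_0(a))\frac{c_1(a)}{c_0(a)}.$$
By Pinsker's inequality, $\xi_i(v)^2=O(D(\nu_{v,i}\|c_0))$. Bounding relative entropy by the $\chi^2$ divergence gives
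$$D(G_0\|G_i)\le(\log e)\,\mathbf E_{v\sim G_0}\frac{\xi_i(v)^2}{1+\xi_i(v)}=O\big(\mathbf E_{v\sim G_0}D(\nu_{v,i}\|c_0)\big).$$
By (3), $\sum_iD(\nu_{v,i}\|c_0)\le\log(1/G_0(v))$, and the expectation of the right side is at most $S'$. $\Box$

**Theorem 5** *Let $S\ge\log n$.*

*(a) If $S+k\le\delta n$, then $R_{\rm ran}(n,k,S)=\Omega(kn/(S+k))$.*

*(b) If $k\le\delta n$ and $S\le\delta k\log\frac nk$, then $R_{\rm ran}(n,k,S)=\Omega(kn\log\frac nk)$.*

**Proof.** In each part we draw a tiling at random and generate the image from it. The distribution does not depend on the encoder. It is therefore enough to bound $\mathbf E(L-L_k)$ from below for each deterministic encoder.

(a) Let $\kappa=\lfloor(k-1)/3\rfloor\ge k/6$ and $h=\lfloor\epsilon n/(S+k)\rfloor$, where $\epsilon<1$ is a small constant. Divide the first $\kappa h$ rows into $\kappa$ bands of height $h$. In band $j$, one column $\theta_j$ uses $c_1$, where the $\theta_j$ are independent and uniform. Everything else uses $c_0$. This needs at most $3\kappa+1\le k$ tiles.

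Fix a band and the enlarged state at its start. Let $Q_i$ be the law of the part of the trace in this band when $\theta_j=i$. Let $Q_0$ be its law under $P_0$. The chain rule and Lemma 4 give
$$\frac1n\sum_iD(Q_0\|Q_i)=O(hS'/n)=O(\epsilon).$$
By Pinsker's inequality and concavity, the average of $\|Q_i-Q_0\|_1$ is $O(\sqrt\epsilon)$. Only $h$ coefficients have changed law, so $|\log(Q_i/Q_0)|\le\Gamma h$. Hence
$$D(Q_i\|Q_0)\le D(Q_i\|Q_0)+D(Q_0\|Q_i)=\sum(Q_i-Q_0)\log\frac{Q_i}{Q_0}\le\Gamma h\|Q_i-Q_0\|_1.$$

Let $M_\theta$ and $M_0$ be the laws of the whole trace under the tiling $\theta$ and under $P_0$. The column $\theta_j$ is independent of the state at the start of band $j$. The chain rule over the bands therefore gives $\mathbf E_\theta D(M_\theta\|M_0)=O(\kappa h\sqrt\epsilon)$.

The variational formula for relative entropy and (1) give
$$\mathbf E_{M_\theta}(-Z)\le D(M_\theta\|M_0)+\log\mathbf E_{M_0}2^{-Z}\le D(M_\theta\|M_0)+1.$$
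Taking expectations in (2), with $f$ the generating tiling, we obtain
$$\mathbf E(L-L_k)\ge\kappa h\big(D(c_1\|c_0)-O(\sqrt\epsilon)\big)-1.$$
Choose $\epsilon$ so that the bracket is at least $D(c_1\|c_0)/2$. For $\delta$ small enough, $h$ is large and (a) follows.

(b) Let $\kappa=\lfloor(k-1)/2\rfloor$ and $r=\lfloor n/\kappa\rfloor\ge n/k$. Mark $\kappa$ disjoint vertical strips of width $r$. The first $\theta_j$ columns of strip $j$ use $c_1$, where the $\theta_j$ are independent and uniform on $\{1,\dots,r\}$. Everything else uses $c_0$. This needs at most $2\kappa+1\le k$ tiles. Let $X_y$ denote row $y$.

For any finite channel $P(z|i)$ and input law $\mu$, the mutual information is at least the cutoff rate $-\log\sum_z(\sum_i\mu(i)\sqrt{P(z|i)})^2$ [8, Section 5.6]. Apply this to $\theta_j$ and the part of $X_y$ in strip $j$. With $\beta=\sum_a\sqrt{c_0(a)c_1(a)}<1$, the sum inside the logarithm is
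$$\frac1{r^2}\sum_{i,i'}\beta^{|i-i'|}\le\frac2{(1-\beta)r}.$$
The strips are independent, so for small $\delta$
$$I(\theta;X_y)\ge\kappa\log\frac{(1-\beta)r}2\ge\frac k8\log\frac nk.$$

We now use the information losslessness argument of [20]. Let $O_y$ be the output during row $y$, and let $\mu_y$ be its mean length. The row is determined by $O_y$ and the states before and after the row, since otherwise two images would share a codeword. The entropy of the length of $O_y$ is at most $\log(e(\mu_y+1))$. Hence
$$H(X_y)\le2S+\mu_y+\log(e(\mu_y+1)).$$
This gives $\mu_y\ge H(X_y)-O(S)$ when $\mu_y\le n\log b$, and the same bound is trivial otherwise. Also $\mathbf EL_k\le\sum_yH(X_y|\theta)$. Therefore
$$\mathbf E(L-L_k)\ge n\left(\frac k8\log\frac nk-O(S)\right),$$
which proves (b) for small $\delta$. $\Box$

### 4.2 Watching Strips

The randomized code can keep statistics for only a few vertical strips at a time. It has to find the strips that repeatedly offer savings, while many other strips offer savings briefly and compete for the same memory. We isolate this task as a game.

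There are $m\le n$ strips and at most $n$ rounds. Certain pairs $(t,i)$ of a round and a strip are *hits*. The hits are fixed in advance and are unknown to the player. Before each round the player chooses which strips to watch, and afterwards learns which of them had a hit. A hit in a watched strip is *collected*. Let $F$ be the total number of collected hits.

Let $m$ and $s$ be powers of two. If $m\le s$, we watch every strip. Otherwise put $\pi=s/m$ and $\lambda=16\ell/\pi$, and divide the strips into $s$ equal groups. We keep *records*, each consisting of a strip, a birth round and a count. The *level* of a record is $\lfloor\log(\text{count})\rfloor$. A strip may have several records. Each round proceeds as follows.

1. Sample one strip uniformly from each group, independently of all earlier samples. Watch the sampled strips and the strips that have records.
2. Add one to the count of each record whose strip had a hit. For each sampled strip that had a hit, create a new record with count one.
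3. Simultaneously *evict* every record for which at least $s$ records of the same level and strictly later birth are present.
4. Retire every remaining record whose count is $\lambda$.

Following an item once it has been sampled is the sample and hold idea of Estan and Varghese [5]. The purpose of step 3 is that a record is evicted only by younger records that have collected comparably many hits.

**Lemma 6** *This strategy watches $O(s\ell)$ strips per round and uses $O(s\ell^2)$ bits of memory. With probability at least $1-n^{-5}$, every strip has at most*
$$\frac{16\ell m}s+\frac{768\,\ell F}s$$
*uncollected hits.*

**Proof.** We may assume $m>s$. Consider an oldest record surviving step 3 at some level. Fewer than $s$ records at that level were born later, and at most $s$ were born in the same round. There are at most $\ell+1$ levels, and a record takes $O(\ell)$ bits. This proves the first claim.

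The strip of a record is always watched, and evictions depend only on younger records. So the history of the records born after round $t$ depends only on the samples drawn after round $t$.

For each hit $(t,i)$, imagine a record born at that hit, which obeys the rules above but has no effect on the real records. Call the hit *bad* if the imagined record is evicted, and *good* otherwise. Whether $(t,i)$ is good depends only on the samples after round $t$. If strip $i$ is sampled in round $t$, the real record so created behaves exactly like the imagined one.

The *window* of a hit consists of that hit and the preceding $\lambda-1$ hits in its strip, or all preceding hits if there are fewer. We claim that, with probability at least $1-n^{-5}$:

(i) no window contains more than $96\ell$ sampled hits;

(ii) every window with at least $\lambda/2$ good hits contains a sampled good hit.

The number of sampled hits in a window is binomial with mean at most $16\ell$. By the Chernoff bound, (i) fails for a given window with probability at most $2^{-96\ell}$. For (ii), reveal the samples from the last round to the first. When we reach a hit, we already know whether it is good, and it is sampled with conditional probability $\pi$. So (ii) fails for a given window with probability at most $(1-\pi)^{\lambda/2}\le n^{-8}$. There are at most $n^2$ windows, and the claim follows. Assume from now on that (i) and (ii) hold.

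Fix a strip $i$, and let $z$ be its number of bad hits. Suppose that the imagined record of $(t,i)$ is evicted at level $j$. Then there are $s$ real records $e$, each of which first reached level $j$ in a round $v(e,j)>t$ no later than the eviction. For each of them, strip $i$ has fewer than $2^{j+1}$ hits in rounds $t,\dots,v(e,j)$. For a given pair $(e,j)$, fewer than $2^{j+1}$ hits $(t,i)$ can satisfy this condition. Writing $n_e$ for the final count of $e$, we get
$$sz\le\sum_e\ \sum_{0\le j\le\log n_e}2^{j+1}\le4\sum_en_e.$$
Only collected hits are counted by records, and a hit is counted only by records born in its window. By (i), $\sum_en_e\le96\ell F$. Hence $z\le384\ell F/s$.

A hit is collected whenever its window contains a sampled good hit. By (ii), an uncollected hit of strip $i$ is therefore either among the first $\lambda$ hits of the strip, or has more than $\lambda/2$ bad hits in its window. A bad hit lies in at most $\lambda$ windows, so there are at most $2z$ hits of the second kind. The total is at most $\lambda+2z$, as required. $\Box$

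### 4.3 Improving a Predictor

Lemma 6 allows hits in an important strip to be missed, but only when many hits are collected overall. Those other hits need not correspond to any tile. We therefore use the game only to remove a fraction of the remaining redundancy, and then repeat. This is the principle of boosting [4]. Repeated greedy improvement has also been used to build multidimensional histograms from data streams [17].

A *stage* turns a predictor $q$ into a predictor $q'$. Before the image is read, it chooses a width $w$ and a height $h$ uniformly from the $U=(\ell+1)^2$ block shapes.

For any block, define weights $o_c$, $c\in C$, that start at $n^{-5}$ and are updated at each position $p$ of the block by
$$o_c\leftarrow\lfloor o_c\,c(x_p)/q_p(x_p)\rfloor_*.$$
Call the block a *hit* if some final weight is at least $n$. The hits are determined by $x$ and $q$, and do not depend on the random choices of this stage.

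If $h>1$, the stage plays the game of Section 4.2. The strips are the $m=n/w$ dyadic vertical strips of width $w$, and the rounds are the bands of $h$ rows. If $h=1$, it watches every block of its shape, which is possible because only one such block is in progress at a time.

The stage computes the weights only for the blocks that it watches. In those blocks it predicts
$$q'_p=\frac{q_p+\sum_co_c\,c}{1+\sum_co_c},$$
and elsewhere it sets $q'_p=q_p$. A stage uses $O(s\ell^2)$ bits of memory.

The encoder starts from the constant predictor $c_0$ and passes it through $T=42U\ell$ stages with independent random choices. All stages run during the same scan, and no stage affects an earlier one. The last predictor drives the arithmetic coder. The total memory is $O(s\ell^5)$.

**Theorem 7** *If $S\ge Kk\log^6n$, then*
$$R_{\rm ran}(n,k,S)=O\left(k\log^3n+\frac{kn}S\log^8n\right).$$
*For given $n$ and $S$, a single encoder attains this bound for all such $k$.*

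**Proof.** Take the largest power of two $s$ for which the memory bound $O(s\ell^5)$ is at most $S$. Then $s=\Theta(S/\ell^5)$, and $s\ge1536k\ell$ if $K$ is large enough. Fix an image $x$ and a best tiling, and put $\Delta(q)=\Lambda(q)-L_k(x)$. We analyse one stage, conditioning on all earlier stages.

We first bound the saving of the stage. At a watched position, $q'_p(x_p)/q_p(x_p)$ is at least the ratio of the new value of $1+\sum_co_c$ to the old value. These ratios telescope over a block. So a watched block loses at most $\log(1+Nn^{-5})\le2Nn^{-5}$ bits, and a watched hit saves at least $\ell-2Nn^{-5}$ bits. Hence
$$\Delta(q')\le\Delta(q)-\ell F+2Nn^{-3}. \tag{7}$$

We next show that a large $\Delta(q)$ forces many hits. If a block $B$ is not a hit, then for every $c\in C$
$$\sum_{p\in B}\log\frac{c(x_p)}{q_p(x_p)}\le\log(2n^6)\le7\ell.$$
Take the standard partition of every tile. While some block of the partition is a hit, bisect it, halving its height if that exceeds one and its width otherwise. A single coefficient is never a hit for large $n$, so the process stops. If $V$ blocks were bisected, we end with at most $4k\ell^2+V$ blocks. None is a hit, and each lies within one tile. Therefore
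$$\Delta(q)\le7\ell(4k\ell^2+V). \tag{8}$$

Let $V_{w,h}$ be the number of bisected blocks of shape $(w,h)$. Let $F_{w,h}$ be the number of hits that the stage collects if it chooses this shape. For $h=1$ we have $V_{w,1}\le F_{w,1}$.

For $h>1$, a bisected block has the same column interval as a block of the original partition. Each tile has at most two such intervals of width $w$. So the bisected blocks of shape $(w,h)$ lie in at most $2k$ strips. By Lemma 6, with probability at least $1-n^{-5}$,
$$V_{w,h}\le F_{w,h}+2k\left(\frac{16\ell n}{ws}+\frac{768\,\ell F_{w,h}}s\right)\le2F_{w,h}+\frac{32k\ell n}{ws}.$$
Since $V_{w,h}\le n^2$, the exceptional event adds at most $n^{-3}$ when we take expectations. The shape is uniform, so $\sum_{w,h}\mathbf EF_{w,h}=U\,\mathbf EF$. Summing over the shapes gives
$$V\le2U\,\mathbf EF+64k\ell^2n/s+1.$$
Together with (8), this yields
$$\Delta(q)\le14U\ell\,\mathbf EF+\Phi,\qquad\Phi=7\ell\,(4k\ell^2+64k\ell^2n/s+1).$$
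Substitute into (7), and use $28UNn^{-3}\le1$ for large $n$:
$$\mathbf E\Delta(q')-\Phi-1\le\left(1-\frac1{14U}\right)(\Delta(q)-\Phi-1).$$

The initial predictor has $\Delta=O(n^2)\le n^3$, and $(1-\frac1{14U})^T\le n^{-3}$. After $T$ stages, therefore, $\mathbf E\Delta\le\Phi+2$. Substituting $s=\Theta(S/\ell^5)$ completes the proof. The encoder itself makes no use of $k$. $\Box$

## 5 Discussion

The randomized encoder needs little randomness. Its code lengths are $O(n^2)$, so Hoeffding's inequality and a union bound over the $b^{n^2}$ images show that some list of $n^7$ outcomes of its random choices preserves every expected length to within one bit. This is Newman's argument [12]. With such a list built into the rules, the encoder can draw an index privately and send it as a header of $7\log n$ bits. The argument does not construct the list.

Theorem 2 concerns individual images, as does the guarantee in [11]. Its hard image depends on the encoder and need not be typical of any tiling. The bounds of Theorem 5 hold even on average for images generated by a random tiling.

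Three questions remain open.

- The randomized bounds differ by a factor of $\log^8n$, and the two memory thresholds, near $k$ and near $n$, are located only up to powers of $\log n$.
- We have not tracked the dependence on $C$, which matters when $N$ grows with $n$.
- Our lower bounds use the raster scan, in which vertical neighbours arrive $n$ steps apart. We do not know whether a space-filling scan, as used for images by Lempel and Ziv [3], allows both memory and redundancy of order $k$ times a power of $\log n$.

## 6 Conclusions

We have determined how the redundancy of raster scan coding relative to $k$-rectangular tilings depends on memory, for $k\ge4$ and any fixed class of at least two strictly positive memoryless models. For deterministic one-pass encoders with $S\ge K\log n$ and $S+k\le n/\log n$, it is $\Theta(kn\log\frac n{S+k})$. It remains $\Omega(kn)$ while $S+k\le\delta n$, so memory proportional to the image width cannot be removed from deterministic tiling codes such as Lee's. Randomization gains at most a constant factor while $K\log n\le S\le\delta k\log\frac nk$ and $k\le\delta n$. For $Kk\log^6n\le S\le\delta n/2$, it lowers the optimal redundancy to $kn/S$, up to logarithmic factors.

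## References

[1] S. Chatterjee and S. Goswami. Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587, 2022.

[2] C. Chrysafis and A. Ortega. Line-based, reduced memory, wavelet image compression. *IEEE Transactions on Image Processing*, 9(3):378–389, 2000.

[3] A. Lempel and J. Ziv. Compression of two-dimensional data. *IEEE Transactions on Information Theory*, 32(1):2–8, 1986.

[4] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[5] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *Proceedings of ACM SIGCOMM*, 2002.

[6] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Proceedings of the ACM Symposium on Theory of Computing*, 1997.

[7] T. Gagie. Bounds for compression in streaming models. arXiv:0711.3338, 2007.

[8] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

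[9] F. C. Hennie. One-tape, off-line Turing machine computations. *Information and Control*, 8(6):553–578, 1965.

[10] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[11] W. S. Lee. Tiling and adaptive image compression. *IEEE Transactions on Information Theory*, 46(5), 2000.

[12] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2):67–71, 1991.

[13] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.

[14] B. Peng and F. Zhang. Online prediction in sub-linear space. arXiv:2207.07974, 2022.

[15] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems*, 2014. arXiv:1311.3494.

[16] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. arXiv:2204.09837, 2022.

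[17] N. Thaper, S. Guha, P. Indyk, and N. Koudas. Dynamic multidimensional histograms. In *Proceedings of ACM SIGMOD*, 2002.

[18] I. H. Witten, R. M. Neal, and J. G. Cleary. Arithmetic coding for data compression. *Communications of the ACM*, 30(6):520–540, 1987.

[19] D. P. Woodruff, F. Zhang, and S. Zhou. On robust streaming for learning with experts: algorithms and lower bounds. In *Advances in Neural Information Processing Systems*, 2023.

[20] J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Transactions on Information Theory*, 24(5):530–536, 1978.
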